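# On the value of memory in decision problems with a changing world

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider an agent who uses an automaton with $m$ memory states to decide whether to invest, in a world that switches between two hidden states. Earlier work identifies environments in which finite memory costs nothing. We determine its cost when the Bayesian updating maps overlap. For almost every vector of likelihood ratios, and almost every investment threshold in the long run range of beliefs, the optimal automaton loses $m^{-\alpha+o(1)}$ relative to a Bayesian. We give a formula for $\alpha$ and show that it always exceeds 2, the exponent obtained by rounding beliefs to a grid. The result holds for every discount factor and every degree of persistence. The lower bound covers all randomized automata. It is attained by a deterministic automaton that sorts beliefs into intervals.

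## 1 Introduction

A Bayesian who follows a changing world carries a real number, her posterior, from one period to the next. An agent with bounded memory carries one of $m$ states. How much does the second agent lose, and what should she spend her states on? Any theory in which the size of memory is chosen at a cost needs answers to these questions.

Basu and Chatterjee (2015) study them in an investment problem with a two state hidden Markov environment. They show that finite memory is costless if the investment threshold lies outside the interval to which beliefs are eventually confined. They also show that a constrained optimal automaton sorts beliefs into categories. Their results leave open the size of the loss when signals keep affecting the decision, and where the boundaries of the categories should lie.

We find the exact rate at which the loss vanishes, and categories that attain it. Call the environment *overlapping* if the total length of the images of the belief interval, under all $n$-period updating maps, grows exponentially in $n$. With symmetric binary signals of accuracy $p$ and switching probability $\epsilon$, this holds whenever $\epsilon<p(1-p)$. In overlapping environments, outside null sets of parameters, the loss is a power of $m$ up to a factor $m^{o(1)}$. We compute the power.

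The answer differs from the error made in approximating the posterior. The agent only needs to know, for each sequence of future signals, whether that sequence would carry her belief across the investment threshold. Each future therefore defines a threshold for the current belief. A good memory records likely pasts exactly, and places category boundaries at the thresholds of important futures. The exponent $\alpha$ balances these two uses of a state.

The harder part is to show that no automaton does better. We construct long *ladders*, in which beliefs generated by pasts alternate with thresholds generated by futures. This requires exponentially many posteriors to be spread out at nearly the finest scale their number allows. We obtain this from the decoupling theorem of Bourgain, Demeter and Guth (2016), which is the only substantial result used without proof.

**Related Literature:**

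Learning with a finite automaton goes back to Hellman and Cover (1970). Wilson (2014) studies the problem with a fixed state and a random horizon, and Kalai and Solan (2003) study the role of randomization. In a changing world, Monte and Said (2014) identify environments in which two states suffice. Chatterjee, Guryev and Hu (2022) characterize when unconstrained inference is possible with finitely many states, and find constrained optima in two classes of environments. Partitioning beliefs at preimages of the decision threshold is the idea behind the finitely transient policies of Sondik (1978).

Near optimality of finite memory is established by Yu and Bertsekas (2008) and Kara and Yüksel (2022). For prediction in two state hidden Markov models, Feng and Meng (2026) give polynomial upper and lower bounds on the number of states, without matching the exponents. Kutay, Eryilmaz and Shroff (2026) bound the loss from below by separating beliefs that call for different current actions. With two actions, this separates only two classes. To our knowledge, the exponent for the decision problem was not known in any overlapping environment.

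The view of filtering as an iterated function system originates with Blackwell (1957). Bárány, Simon, Solomyak and Śpiewak (2022) treat overlaps in parameter regions where a transversality condition holds. We need no such condition. Our Proposition 9 is a form of the local smoothing estimate of Chen, Guo and Yang (2023), and its proof follows the method of Pramanik and Seeger (2007) and Gan, Guo and Wang (2022). The compactness argument in Proposition 10 follows Hochman (2014). The density argument in Proposition 8 is of the kind used by Mauldin and Simon (1998). The equation defining $r(\beta)$ below is of the type used for quantization dimensions (Graf and Luschgy 2000).

## 2 Investment problem with changing worlds

The state $\theta_n\in\{0,1\}$, $n\ge0$, is a Markov chain with $\Pr(\theta_0=0)=\pi\in(0,1)$. It moves from 0 to 1 with probability $\epsilon>0$ and from 1 to 0 with probability $\Delta>0$, where $\epsilon+\Delta<1$. At each date $n\geq1$ the agent observes a signal from a finite set $X$, $|X|\ge2$. Signals are conditionally independent, with full support distributions $f_{\theta_n}$. Let

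$$b_x=\log\frac{f_0(x)}{f_1(x)}.$$

At each date $n\ge0$, after any signal, the agent invests or does not. Not investing pays 0. Investing pays $E_{\theta_n}$, where we normalize $E_0=1$ and $E_1=-e^y$. Payoffs are unobserved and are discounted by $\delta\in(0,1)$. A Bayesian invests when her log odds on $\theta_n=0$ are at least $y$. We call $y$ the *threshold*.

### 2.1 Finite state automaton

An automaton $\tau$ consists of a finite set $M$, an initial distribution on $M$, a transition rule and a decision rule. The transition rule assigns to each state and signal a distribution on $M$. The decision rule assigns to each state a probability of investing.

Let $L(\tau)$ be the Bayesian's expected discounted payoff minus that of $\tau$. Define

$$L_m=\inf\{L(\tau):|M|\le m\},$$

and let $L_m^{\det}$ be the same infimum over deterministic automata.

### 2.2 Beliefs and thresholds

We measure beliefs in log odds, starting from $z_\emptyset=\log(\pi/(1-\pi))$. Signal $x$ updates $z$ to

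$$T_x(z)=\varphi(z)+b_x,\qquad \varphi(z)=\log\frac{(1-\epsilon)e^z+\Delta}{\epsilon e^z+1-\Delta}.$$

The function $\varphi$ is bounded, and $0<\varphi'\le\rho$ for some $\rho<1$. Fix a compact interval $Z$ containing all points within distance 1 of $z_\emptyset$ or of some $T_x(\mathbb R)$.

For a word $w=x_1\cdots x_n$, possibly empty, put $T_w=T_{x_n}\circ\cdots\circ T_{x_1}$. The belief after history $u$, and the threshold associated with a future $w$, are

$$z_u=T_u(z_\emptyset),\qquad y_w=T_w^{-1}(y).$$

We regard $y_w$ as defined only when $y\in T_w(Z)$. The long run range of beliefs is the compact set

$$\Lambda=\bigcap_{n}\ \bigcup_{|w|=n}T_w(Z).$$

Give each word two weights,

$$q_w=\delta^{|w|}\min_\theta\Pr(w\mid\theta_0=\theta),\qquad \lambda_w=\min_Z T_w'.$$

We write $A\lesssim B$ for $A\le CB$, where $C$ depends only on data that have been fixed, and $A\asymp B$ if also $B\lesssim A$.

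Since all transition probabilities are positive, $q_w\asymp\delta^{|w|}\Pr(w\mid\theta_0=\theta)$ for both $\theta$. Since $\log\varphi'$ is Lipschitz on $Z$ and the maps contract, $T_w'\asymp\lambda_w$ on $Z$. Hence

$$q_uq_w\le q_{uw}\lesssim q_uq_w,\qquad \lambda_u\lambda_w\le\lambda_{uw}\lesssim\lambda_u\lambda_w. \tag{1}$$

Also $c^{|w|}\le q_w\le\delta^{|w|}$ and $c^{|w|}\le\lambda_w\le\rho^{|w|}$ for some $c>0$.

At belief $z$, investing yields $(e^z-e^y)/(1+e^z)$. Let $e_\tau(u)$ be the probability that $\tau$ departs from the Bayesian action after history $u$. Then, uniformly in $\tau$ and $y\in Z$,

$$L(\tau)\asymp\sum_u q_u\,|z_u-y|\,e_\tau(u). \tag{2}$$

For $r,r'\ge0$ define the pressure

$$\Phi(r,r')=\lim_{n\to\infty}\frac1n\log\sum_{|w|=n}q_w^r\lambda_w^{r'}.$$

By (1) the limit exists and equals the supremum over $n$. It does not depend on $Z$ or $\pi$. It is continuous and strictly decreasing in each argument, with $\Phi(0,0)=\log|X|$ and $\Phi(1,0)=\log\delta$.

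**Proposition 1**: Let $\beta\ge0$, $k\in\{0,1\}$ and $r\in(0,1)$ satisfy $\Phi(r,\beta r+k)\le0$. Put $W_w=q_w\lambda_w^\beta$. Then for $0<a\le1$,

$$\sum_{W_w\ge a}\lambda_w^k\lesssim a^{-r}\log\frac2a,\qquad \sum_{W_w<a}W_w\lambda_w^k\lesssim a^{1-r}\log\frac2a.$$

**Proof**: For every $n$ we have $\sum_{|w|=n}W_w^r\lambda_w^k\le1$. So words of length $n$ contribute at most $a^{-r}$ to the first sum, and nothing once $\delta^n<a$. They contribute at most $\min(a,\delta^n)^{1-r}$ to the second. Sum over $n$. ∎

The next observation is the familiar case of costless memory, as in Sondik (1978) and Basu and Chatterjee (2015).

**Proposition 2**: If $y\notin\Lambda$, then $L_m^{\det}=0$ for some $m$. If $\Phi(0,1)<0$, then $\Lambda$ has Lebesgue measure zero.

**Proof**: If $y\notin\Lambda$, then for some $n$ no interval $T_w(Z)$ with $|w|=n$ contains $y$. An automaton that stores the last $n$ signals, or the whole history if it is shorter, is then optimal. The second claim follows from $|\Lambda|\lesssim\sum_{|w|=n}\lambda_w$. ∎

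### 2.3 The value of memory

**Definition**: The environment is *overlapping* if $\Phi(0,1)>0$.

In an overlapping environment there are unique numbers $s\in(0,1)$ and, for each $\beta\geq0$, $r(\beta)\in(0,1)$ such that

$$\Phi(s,1+s)=0,\qquad \Phi\big(r(\beta),\beta r(\beta)\big)=0.$$

Define

$$\kappa=1+\frac1s,\qquad \alpha=\max_{0\le\beta\le\kappa}\Big\{\frac1{r(\beta)}-1+\kappa-\beta\Big\}. \tag{3}$$

Taking $\beta=0$ shows that $\alpha>\kappa>2$. The number $s$ governs how many future thresholds matter, and $r(\beta)$ how many pasts matter. We now state the main result.

**Theorem (Value of memory)**: Fix $\epsilon,\Delta,\pi$ and $X$. For Lebesgue almost every $b\in\mathbb R^X$, the following holds for every signal structure with log likelihood ratios $b$ and every $\delta\in(0,1)$.

If the environment is overlapping, then $\Lambda$ has positive measure, and for almost every $y\in\Lambda$,

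$$L_m=m^{-\alpha+o(1)}\qquad\text{and}\qquad L_m^{\det}=m^{-\alpha+o(1)}\qquad(m\to\infty).$$

The same is true for almost every point $b$ of any line $\{b^0+tb^1:t\in\mathbb R\}$ whose direction $b^1$ has pairwise distinct coordinates.

The theorem follows from Propositions 3, 7 and 8. The exponent depends on neither the prior nor the stakes. The result concerns almost every threshold, and makes no claim about a prescribed one such as $y=0$. The statement about lines allows it to be applied to symmetric models.

**Example (Two signals)**: Let $\Delta=\epsilon$, $X=\{+,-\}$ and $f_0(+)=f_1(-)=p>1/2$. Then $b=(t,-t)$ with $t=\log(p/(1-p))$. Let $\bar z$ be the fixed point of $T_+$, and put $Z_0=[-\bar z,\bar z]$.

The two images of $Z_0$ are $[-\bar z,\bar z-2t]$ and $[2t-\bar z,\bar z]$. Their interiors meet exactly when $\varphi(2t)>t$, which simplifies to

$$\epsilon<p(1-p).$$

In that case $\Lambda=Z_0$, and we claim that the environment is overlapping. Choose a word $v$ with $T_v(Z_0)$ contained in both images, and let $B=X^{|v|}\setminus\{v\}$. The images of $Z_0$ under words of $B$ still cover $Z_0$, so $\sum_{w\in B^i}\lambda_w\gtrsim1$ for all $i$. The sets $B^ivB^{j-1-i}$, $0\le i<j$, are disjoint, so $\sum_{|w|=j|v|}\lambda_w\gtrsim j$. This exceeds 1 for large $j$, and therefore $\Phi(0,1)>0$.

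The theorem thus applies for almost every $p$ with $p(1-p)>\epsilon$, and almost every $y\in[-\bar z,\bar z]$.

The exponent has a closed form for weak signals. Fix $\epsilon<1/4$ and let $p\downarrow1/2$. Then $\bar z\to0$ and $\Phi(r,r')\to\log2+r\log(\delta/2)+r'\log(1-2\epsilon)$. Hence

$$\alpha\to\frac{\log(1/\delta)}{\log2}+\frac{\log(4/\delta)}{\log(2-4\epsilon)}.$$

For $\epsilon=0.1$ and $\delta=0.9$ the limit is about $3.33$.

## 3 Categorisation and nearly optimal automata

Let $S\subset Z$ be a finite set containing $z_\emptyset$ and the endpoints of $Z$. Its *categories* are the points of $S$ and the open intervals between consecutive points.

These categories are the states of a deterministic automaton with at most $2|S|$ states. Represent each category by its midpoint, and start at $z_\emptyset$. From representative $z$, signal $x$ leads to the category containing $T_x(z)$. The automaton invests when the representative is at least $y$. Write $\hat z_u$ for the representative after history $u$.

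**Proposition 3 (Upper bound)**: In every overlapping environment, for almost every $y$, we have $L_m^{\det}\le m^{-\alpha}(\log m)^{O(1)}$ as $m\to\infty$.

**Proof**: We may assume $y\in Z$. Let $\beta$ attain the maximum in (3), and put $r=r(\beta)$ and $W_u=q_u\lambda_u^\beta$. Let $m\geq2$ be a power of 2. We proceed in four steps.

1. *Pasts.* Call $u$ *heavy* if $W_u\ge m^{-1/r}$, and *light* otherwise. The empty word is heavy. Let $V$ be the set of all consecutive subwords of words $xu$ with $x\in X$ and $u$ heavy.

   By (1), every $v\in V$ has $W_v\gtrsim m^{-1/r}$. So its length is $O(\log m)$, and $|V|\lesssim m\log m$ by Proposition 1.

   For a light word $u$, let $v(u)$ be its shortest light suffix. Then $v(u)\in V$. Put $\ell_v=\min(\lambda_v,1/m)$.

2. *Categories.* Let $S=S(y)$ consist of:

   (i) a grid in $Z$ with $O(m)$ points and mesh at most $1/m$;

   (ii) for each $v\in V$, the point $z_v$ and the endpoints of $T_v(Z)$;

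   (iii) each $y_w\in Z$ with $q_w\lambda_w\ge m^{-1/s}$;

   (iv) for each $v\in V$, each $y_w\in T_v(Z)$ with $q_w\lambda_w\ge\lambda_v^{1/s}$.

   The set of $y$ with $y_w\in T_v(Z)$ has measure $O(\lambda_v\lambda_w)$. Apply Proposition 1 with $(\beta,k,r)$ replaced by $(1,1,s)$. On average over $y$, (iii) contributes $O(m\log m)$ points, and each $v$ contributes $O(\log m)$ points to (iv). Thus

   $$\int_Z|S(y)|\,dy\lesssim m\log^2m. \tag{4}$$

3. *Errors.* Passing to a representative preserves the position of a point relative to every member of $S$. Since $V$ is closed under prefixes, induction and (ii) give two facts. First, $\hat z_u=z_u$ for $u\in V$. Second, if $u$ has a suffix $v\in V$, then the category of $\hat z_u$ lies in $T_v(Z)$. By (i) and contraction, we also have $|\hat z_u-z_u|\le1/((1-\rho)m)$. So for light $u$,

   $$|\hat z_u-z_u|\lesssim\ell_{v(u)}.$$

   Suppose the automaton errs after some history. Write the history as $uw$, where $u$ is the shortest prefix such that $T_w(\hat z_u)$ prescribes the wrong action. Then $\hat z_u\ne z_u$, so $u$ is light. Write $u=u'x$ and $v=v(u)$.

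   The points $T_x(\hat z_{u'})$ and $\hat z_u$ lie in the same category. By the choice of $u$, their images under $T_w$ prescribe different actions. That category is therefore an open interval containing $y_w$, so $y_w\in T_v(Z)\setminus S$. By (iii) and (iv),

   $$q_w\lambda_w<\ell_v^{1/s}.$$

   Moreover $y$ lies between $T_w(z_u)$ and $T_w(\hat z_u)$, so $|z_{uw}-y|\le C\lambda_w\ell_v$.

4. *Loss.* By (2), the loss is at most a constant times

   $$U_m(y)=\sum_{u\text{ light}}\ \ \sum_{w:\ q_w\lambda_w<\ell_{v(u)}^{1/s}}q_uq_w\lambda_w\ell_{v(u)}\,\mathbf 1\{|z_{uw}-y|\le C\lambda_w\ell_{v(u)}\}.$$

   Integrate over $y$ and use the second bound of Proposition 1. Since $2+(1-s)/s=\kappa$,

   $$\int U_m\,dy\lesssim\log m\sum_{u\text{ light}}q_u\ell_{v(u)}^\kappa.$$

   The words ending in $v$ have total $q$-weight $O(q_v)$, and $\ell_v^\kappa\le\lambda_v^\beta m^{\beta-\kappa}$. Proposition 1 now gives

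   $$\int U_m\,dy\lesssim m^{\beta-\kappa}\log m\sum_{v\text{ light}}W_v\lesssim m^{-\alpha}\log^2m. \tag{5}$$

Apply Markov's inequality and the Borel–Cantelli lemma to (4) and (5). For almost every $y$ and all large powers $m$ of 2, we get $|S|\le m\log^4m$ and $U_m\le m^{-\alpha}\log^4m$. The claim follows because $L_m^{\det}$ is nonincreasing. ∎

The proof uses only $\Phi(s,1+s)\le0$. In the boundary case $\Phi(0,1)=0$ this holds for every $s\in(0,1)$, so for almost every $y$ the loss vanishes faster than any power of $m$.

## 4 Limits to bounded memory

### 4.1 Ladders

**Definition**: A *ladder* at $y$, of size $N$ and margin $\ell>0$, consists of words $u_1,\dots,u_N$ of equal length (the pasts) and words $w_1,\dots,w_{N-1}$ (the futures) such that

$$z_{u_k}+\ell\le y_{w_k}\le z_{u_{k+1}}-\ell\qquad(1\le k<N).$$

The following is a weighted form of the Myhill–Nerode argument that allows for randomization.

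**Proposition 4**: Given such a ladder with $N>m$,

$$L_m\gtrsim(N-m)\,\ell\,\min_jq_{u_j}\,\min_kq_{w_k}\lambda_{w_k}.$$

**Proof**: The histories $u_jw_k$ are distinct. After $u_jw_k$ the Bayesian invests exactly when $k<j$, and $|z_{u_jw_k}-y|\ge\lambda_{w_k}\ell$.

Fix an automaton with at most $m$ states. Let $g_i(k)$ be the probability that it invests after reading $w_k$ from state $i$. If it is in state $i$ after $u_j$, its error probabilities over the $N-1$ futures sum to

$$e_i(j)=\sum_{k<j}(1-g_i(k))+\sum_{k\ge j}g_i(k).$$

For $j<j'$, the terms with $k=j$ give $e_i(j)+e_i(j')\ge1$. So each state $i$ has $e_i(j)<1/2$ for at most one $j$. At least $N-m$ indices $j$ therefore have $e_i(j)\ge1/2$ for every $i$. For these indices, $\sum_ke_\tau(u_jw_k)\ge1/2$. Now use (1) and (2). ∎

This argument uses the memory bound at a single date. Our lower bounds therefore also hold for automata whose rules depend on calendar time.

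### 4.2 Choosing pasts and futures

A *block* is a nonempty set $B$ of words of the same positive length. Put

$$H(B)=\log|B|,\qquad \Gamma(B)=-\log\min_{w\in B}q_w,\qquad \chi(B)=-\log\min_{w\in B}\lambda_w.$$

Under concatenation of blocks, $H$ is additive, while $\Gamma$ and $\chi$ are subadditive. We write $H,\Gamma,\chi$ for the values at $B$, and $H',\Gamma',\chi'$ for those at $B'$.

**Proposition 5**: In an overlapping environment, for every $\alpha'>\alpha$ there are blocks $B,B'$ with $H>0$, $H'>\chi'$ and

$$\Gamma-H+\max(H,\chi)\Big(1+\frac{\Gamma'+\chi'}{H'-\chi'}\Big)<\alpha'H. \tag{6}$$

**Proof**: First note that

$$\Phi(r,r')>0\quad\Longrightarrow\quad\text{some block has }H>r\Gamma+r'\chi. \tag{7}$$

To see this, sort $X^n$ into $O(n^2)$ classes by the integer parts of $\log q_w$ and $\log\lambda_w$. For large $n$, the class contributing most to $\sum q_w^r\lambda_w^{r'}$ has the required property.

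Associate with each block the point

$$\big(\Gamma+\kappa H-(1+\alpha')H,\ \ \Gamma+\kappa\chi-(1+\alpha')H\big)\in\mathbb R^2.$$

Suppose the convex hull of these points misses the open negative quadrant. By separation, there is $\beta\in[0,\kappa]$ such that every block satisfies

$$\Gamma+\beta\chi+(\kappa-\beta)H\ge(1+\alpha')H.$$

Choose $0<r<r(\beta)$ with $1/r+\kappa-\beta<1+\alpha'$. By (7), some block has $\Gamma+\beta\chi<H/r$, a contradiction.

So some convex combination, which we may take to have rational weights, lies in the open negative quadrant. Concatenating blocks in these proportions gives a block $B$ with

$$\Gamma-H+\kappa\max(H,\chi)<\alpha'H.$$

In particular $H>0$.

For $0<s'<s$, (7) gives a block $B'$ with $H'-\chi'>s'(\Gamma'+\chi')$. Taking $s'$ close to $s$ yields (6). ∎

### 4.3 Existence of ladders

We now vary $b$. It suffices to consider $b$ in a bounded open box, on which a single interval $Z$ can be used. Fix a line $b^0+tb^1$ as in the theorem, and a compact interval $J$ of values of $t$ for which the line stays in the box. A superscript $t$ indicates dependence on the parameter.

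A *starting point* is a function $\zeta(t)=z_u^t+c$, where $u$ is a word and $c\in[0,1]$. Given a block $B$, let $\mu_{j,t}$ be the distribution of $T_w^t(\zeta(t))$ when $w$ is uniform on $B^j$.

By contraction, $\mu_{j,t}$ converges to a probability measure $\nu_t$ on $\Lambda^t$ that does not depend on $\zeta$. The two measures can be coupled so that the distance between the points is $O(\rho^j)$.

**Proposition 6**: Let $B$ be a block with $H>0$.

(a) *(Spacing)* Suppose $D\ge\max(H,\chi)$ throughout $J$. Let $\eta>0$ and $\zeta=z_\emptyset$. For almost every $t\in J$ and all large $j$, no union of at most $e^{j(H-\eta)}$ intervals of length $2e^{-jD}$ has $\mu_{j,t}$-measure at least $1/2$.

(b) *(Covering)* Suppose $\chi\le\bar\chi<D'<H$ throughout $J$. Then $\nu_t$ is absolutely continuous for almost every $t\in J$. Moreover there is $\gamma>0$ such that, uniformly in $j$ and $\zeta$,

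$$\int_J\nu_t\big\{y:\operatorname{dist}(y,\operatorname{supp}\mu_{j,t})>e^{-jD'}\big\}\,dt\lesssim e^{-\gamma j}.$$

The proof is in the Appendix. The range $D'<H$ in (b) is essentially the largest possible, since $\mu_{j,t}$ has at most $e^{jH}$ atoms. We need all of it to match Proposition 3.

**Definition**: The vector $b$ is *regular* if the following holds. Take any blocks $B,B'$ with $H>0$ and $H'>\chi'$, and any rationals

$$D>\max(H,\chi),\qquad \omega>\frac D{H'-\chi'},\qquad 0<\eta<H. \tag{8}$$

Then there is a set $Y\subset Z$ of positive measure such that, for each $y\in Y$ and all large $j$, there is a ladder at $y$ with size at least $e^{j(H-\eta)}$, margin $e^{-jD}/3$, pasts in $B^j$ and futures in $(B')^{\lceil\omega j\rceil}$.

Regularity involves only the maps $T_x$ and the prior. Given $b$, it does not involve $\delta$ or the signal probabilities.

**Proposition 7**: In the box, almost every point of the line is regular, and almost every $b$ is regular.

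**Proof**: There are countably many choices of $B,B',D,\omega,\eta$, so fix one. The inequalities in the definition are open conditions on $t$. We may therefore work on an interval $J$ where $\max(H,\chi)\le D$ and $\chi'\le\bar\chi$, for a constant $\bar\chi$ with $\omega(H'-\bar\chi)>D$. Choose $D'<H'$ with $\omega(D'-\bar\chi)>D$. Put $\ell=e^{-jD}$ and $j'=\lceil\omega j\rceil$.

Say that $u\in B^j$ is *served* at $(t,y)$ if some $w\in(B')^{j'}$ satisfies

$$|T_w^t(z_u^t+\ell/2)-y|\le e^{-j'D'}.$$

For large $j$ the right side is at most $e^{-j'\bar\chi}\ell/6\le\lambda_w^t\ell/6$. Then

$$y_w\in[z_u+\ell/3,\ z_u+2\ell/3]. \tag{9}$$

Apply Proposition 6(b) to $B'$, with starting points $z_u^t+\ell/2$, and average over $u$. The fraction of unserved words has integral $O(e^{-\gamma j'})$ against $d\nu_t\,dt$. This is summable in $j$. So for almost every $t$ and $\nu_t$-almost every $y$, at least half of $B^j$ is served for all large $j$. As $\nu_t$ is absolutely continuous, these $y$ form a set of positive Lebesgue measure.

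Among the beliefs of served words, choose a maximal subset with pairwise distances at least $\ell$. The intervals of radius $\ell$ around these points cover all served beliefs. By Proposition 6(a), applied to $B$, the subset has at least $e^{j(H-\eta)}$ members for almost every $t$ and all large $j$. List them in increasing order. By (9), the corresponding pasts and futures form the required ladder.

Finally, the condition that given words form a ladder is closed in $(b,y)$. So the set of regular $b$ is Borel, and Fubini's theorem gives the second claim. ∎

**Proposition 8 (Lower bound)**: If $b$ is regular and the environment is overlapping, then $|\Lambda|>0$, and $L_m\ge m^{-\alpha-o(1)}$ for almost every $y\in\Lambda$.

**Proof**: Fix $\alpha'>\alpha$ and take $B,B'$ from Proposition 5. By (6), we can choose rationals satisfying (8) and

$$\Gamma-H+\eta+D+\omega(\Gamma'+\chi')<\alpha'(H-\eta). \tag{10}$$

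Let $Y$ be the set given by regularity. Each of its points lies in $T_w(Z)$ for arbitrarily long words $w$. So $Y\subset\Lambda$ and $|\Lambda|>0$.

Let $Y^*=\bigcup_vT_v(Y)$. A ladder at $y$ becomes a ladder at $T_v(y)$ when $v$ is appended to every future. This changes the weights by at most a factor depending on $v$.

Fix a threshold in $Y^*$. Given $m$, let $j$ be least with $e^{j(H-\eta)}\ge2m$. For large $m$, Proposition 4 and (10) give

$$L_m\gtrsim e^{j(H-\eta)}\,e^{-jD}\,e^{-j\Gamma}\,e^{-\omega j(\Gamma'+\chi')}\gtrsim m^{-\alpha'}.$$

It remains to show that $\Lambda\setminus Y^*$ is null. Let $y\in\Lambda$ and let $h>0$ be small. Take a long word whose image of $Z$ contains $y$, and let $v$ be its shortest suffix with $|T_v(Z)|\le h$. Then $y\in T_v(Z)$ and $\lambda_v\gtrsim h$. Hence

$$|Y^*\cap[y-h,y+h]|\ge\lambda_v|Y|\gtrsim h.$$

So no point of $\Lambda\setminus Y^*$ is a density point of that set, and the set is null. Let $\alpha'$ decrease to $\alpha$ along a sequence. ∎

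Since $L_m\le L_m^{\det}$, Propositions 3, 7 and 8 prove the theorem.

## References

Bárány, B., K. Simon, B. Solomyak and A. Śpiewak (2022). Typical absolute continuity for classes of dynamically defined measures. *Advances in Mathematics* 399.

Basu, P. and K. Chatterjee (2015). On interim rationality, belief formation and learning in decision problems with bounded memory. Working paper.

Blackwell, D. (1957). The entropy of functions of finite-state Markov chains. *Transactions of the First Prague Conference on Information Theory*.

Bourgain, J., C. Demeter and L. Guth (2016). Proof of the main conjecture in Vinogradov's mean value theorem for degrees higher than three. *Annals of Mathematics* 184.

Chatterjee, K., K. Guryev and T.-W. Hu (2022). Bounded memory in a changing world: Biases in behaviour and belief. *Journal of Economic Theory*, article 105556.

Chen, M., S. Guo and T. Yang (2023). A multi-parameter cinematic curvature. arXiv:2306.01606.

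Feng, P. and C. Meng (2026). Recursive memory for prediction and generation. arXiv:2611.13760.

Gan, S., S. Guo and H. Wang (2022). A restricted projection problem for fractal sets in $\mathbb R^n$. arXiv preprint.

Graf, S. and H. Luschgy (2000). *Foundations of Quantization for Probability Distributions*. Springer.

Guo, S., Z. K. Li, P.-L. Yung and P. Zorin-Kranich (2021). A short proof of $\ell^2$ decoupling for the moment curve. *American Journal of Mathematics* 143.

Hellman, M. and T. Cover (1970). Learning with finite memory. *Annals of Mathematical Statistics* 41.

Hochman, M. (2014). On self-similar sets with overlaps and inverse theorems for entropy. *Annals of Mathematics* 180.

Kalai, E. and E. Solan (2003). Randomization and simplification in dynamic decision-making. *Journal of Economic Theory* 111.

Kara, A. D. and S. Yüksel (2022). Near optimality of finite memory feedback policies in partially observed Markov decision processes. *Journal of Machine Learning Research* 23.

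Kutay, E., A. Eryilmaz and N. Shroff (2026). Finite-memory control of POMDPs: Fundamental limits and efficient design. arXiv:2611.03414.

Mauldin, R. D. and K. Simon (1998). The equivalence of some Bernoulli convolutions to Lebesgue measure. *Proceedings of the American Mathematical Society* 126.

Monte, D. and M. Said (2014). The value of (bounded) memory in a changing world. *Economic Theory* 56.

Pramanik, M. and A. Seeger (2007). $L^p$ regularity of averages over curves and bounds for associated maximal operators. *American Journal of Mathematics* 129.

Sondik, E. (1978). The optimal control of partially observable Markov processes over the infinite horizon: Discounted costs. *Operations Research* 26.

Wilson, A. (2014). Bounded memory and biases in information processing. *Econometrica* 82.

Yu, H. and D. Bertsekas (2008). On near optimality of the set of finite-state controllers for average cost POMDP. *Mathematics of Operations Research* 33.

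## 5 Appendix

This appendix proves Proposition 6. For a function $g(t,y)$ we write $g_t=g(t,\cdot)$.

### 5.1 Averages along polynomials

We use the following theorem of Bourgain, Demeter and Guth (2016). See also Guo, Li, Yung and Zorin-Kranich (2021).

**Decoupling theorem**: Let $k\ge1$, $p=k(k+1)$, $A\ge1$ and $\eta>0$. Let $Q$ be a power of 2. For $0\le l<Q$, suppose $G_l\in L^p(\mathbb R^k)$ has Fourier support within distance $AQ^{-k}$ of the arc $\{(t,\dots,t^k):l/Q\le t\le(l+1)/Q\}$. Then

$$\Big\|\sum_lG_l\Big\|_p\le C_{k,A,\eta}\,Q^\eta\Big(\sum_l\|G_l\|_p^2\Big)^{1/2}.$$

Identify a polynomial $P(t)=P_0+\dots+P_Kt^K$ with its coefficient vector. Let $\psi$ be a Schwartz function with Fourier support in $\{1/2\le|\xi|\le2\}$, and define

$$\mathcal Ag(P)=\int_0^1(\psi*g_t)(P(t))\,dt.$$

**Proposition 9**: Fix $K\ge1$ and $\eta>0$, and let $p=K(K+1)$. For $R\ge1$ and integrable $g$ on $[0,1]\times\mathbb R$ with $|g|\le1$,

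$$\sum_\square\ \sup_\square|\mathcal Ag|^p\lesssim R^\eta\|g\|_1,$$

where the sum is over the unit lattice cubes meeting $\mathbb R\times[-R,R]^K$.

**Proof**:

1. *Reductions.* Each partial derivative of $\mathcal Ag$ has the same form, with $\psi$ replaced by a derivative and $g$ multiplied by a power of $t$. By the Sobolev inequality on unit cubes, it suffices to bound the integral of $|\mathcal Ag|^p$ over $\mathbb R\times[-R,R]^K$.

   Fix a large multiple $n$ of $K!$, and let $Q\geq2$ be the least power of 2 with $Q^n\ge R$. A smooth partition of unity splits $\psi$ into $O(Q^K)$ functions of bounded $L^1$ norm, each with Fourier support in an interval of length $Q^{-K}$.

   Fix one such interval, and a point $\xi_0$ in it with $1/2\le|\xi_0|\le2$. Let $\mathcal G$ be the class of integrable $g$ with $|g|\le1$ such that every $g_t$ has Fourier support in that interval. At the cost of a factor $O(Q^{Kp})$, it suffices to treat $\mathcal A_Kg$ for $g\in\mathcal G$, where

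   $$\mathcal A_kg(P)=\int_0^1g(t,P(t))\,dt\qquad(\deg P\le k).$$

   Let $p_k=k(k+1)$ for $k\geq1$, and $p_0=1$. Let $\mathcal M_k(R_1,\dots,R_k)$ be the least constant such that

   $$\int_{\mathbb R\times\prod_i[-R_i,R_i]}|\mathcal A_kg|^{p_k}\,dP\le\mathcal M_k\|g\|_1\qquad\text{for all }g\in\mathcal G.$$

   Integrating first in $P_0$ shows that $\mathcal M_k$ is finite and that $\mathcal M_0\le1$.

   For any polynomial $P$, replacing $g(t,y)$ by $g(t,y+P(t))$ preserves $\mathcal G$ and $\|g\|_1$. So the same bound holds on every translate of the box. Freezing $P_k$ in this way, and using $|\mathcal A_kg|\le1$, gives

   $$\mathcal M_k(R_1,\dots,R_k)\le2R_k\,\mathcal M_{k-1}(R_1,\dots,R_{k-1}). \tag{11}$$

2. *One decoupling step.* We claim that if $R_1\ge\dots\ge R_k\ge Q^k$, then for any $\eta'>0$,

   $$\mathcal M_k(R_1,\dots,R_k)\lesssim Q^{\eta'}\mathcal M_k(R_1/Q,\dots,R_k/Q^k). \tag{12}$$

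   Put $g^l(t,y)=g((l+t)/Q,y)$, $P^l(t)=P((l+t)/Q)$ and $G_l(P)=\mathcal A_kg^l(P^l)$. Then $g^l\in\mathcal G$, and

   $$\mathcal A_kg=Q^{-1}\sum_lG_l,\qquad \|g\|_1=Q^{-1}\sum_l\|g^l\|_1.$$

   Let $W(P)=\prod_{i=1}^k\phi(P_i/R_i)$, where $\phi$ is a Schwartz function with compact Fourier support and $|\phi|\ge1$ on $[-1,1]$.

   Fix $P_0$. As a function of $(P_1,\dots,P_k)$, $WG_l$ has Fourier support within $O(Q^{-k})$ of $\xi_0$ times the $l$-th arc. Apply decoupling and Hölder's inequality, and then integrate in $P_0$. This gives

   $$\int|W\mathcal A_kg|^{p_k}\lesssim Q^{\eta'-p_k/2}\,Q^{-1}\sum_l\int|WG_l|^{p_k}.$$

   The map $P\mapsto P^l$ is triangular, with determinant $Q^{-p_k/2}$. Because the $R_i$ decrease, it sends any translate of the original box into $O(1)$ translates of $\mathbb R\times\prod_i[-R_iQ^{-i},R_iQ^{-i}]$. Summing over translates, with the rapid decay of $W$, we get

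   $$\int|WG_l|^{p_k}\lesssim Q^{p_k/2}\,\mathcal M_k(R_1/Q,\dots,R_k/Q^k)\,\|g^l\|_1.$$

   This proves (12).

3. *Iteration.* Start with $k=K$ and all $R_i=Q^n$. After $a$ uses of (12) in total, the remaining sides are $R_i=Q^{n-ia}$. Use (12) at degree $k$ until $a=n/k$. Then $R_k=1$, and (11) lowers the degree.

   We reach degree 0 after $n$ uses of (12), so $\mathcal M_K(Q^n,\dots,Q^n)\lesssim Q^{n\eta'}$. Including the factor from step 1, the total is $O(R^{Kp/n+\eta'})$. Take $n$ large and $\eta'$ small. ∎

### 5.2 Beliefs as functions of the signal structure

Fix the line, the interval $J$, and a block $B$ with $H>0$ and $\chi\le\bar\chi$ on $J$. Write $F_w(t)=T_w^t(\zeta(t))$. A word of $B^j$ consists of $j$ *segments* from $B$. All constants below are independent of $j$ and $\zeta$.

**Proposition 10**: For nonempty $w$, the function $F_w$ and each of its derivatives are bounded on $J$, uniformly in $w$. Moreover there is an integer $k_0$ with the following property. If distinct $w,w'\in B^j$ share their last $i$ segments but not their last $i+1$, then for every interval $J'\subset J$,

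$$\max_{J'}|F_w-F_{w'}|\gtrsim e^{-i\bar\chi}|J'|^{k_0}.$$

**Proof**: The function

$$\varphi'(z)=\frac{(1-\epsilon)e^z}{(1-\epsilon)e^z+\Delta}-\frac{\epsilon e^z}{\epsilon e^z+1-\Delta}$$

is holomorphic and bounded for $|\operatorname{Im}z|<\pi/2$. So on some strip $|\operatorname{Im}z|<\eta_0$, the function $\varphi$ is bounded and holomorphic, with $|\varphi'|\le\rho_1<1$. Each $T_x^t$ maps this strip into itself when $t$ lies in

$$\Omega=\Big\{t\in\mathbb C:|\operatorname{Im}t|\max_x|b_x^1|<(1-\rho_1)\eta_0\Big\}.$$

Hence, if $w$ ends in $x$, then $F_w(t)-b_x^0-tb_x^1$ is holomorphic and uniformly bounded on $\Omega$. Cauchy's estimates give the first claim.

For the second, delete the longest common suffix of $w$ and $w'$. This leaves words $v,v'$ ending in distinct signals $x,x'$. By (1), $|F_w-F_{w'}|\gtrsim e^{-i\bar\chi}|G|$ on $J$, where

$$G(t)=F_v(t)-F_{v'}(t)=(b_x^1-b_{x'}^1)\,t+h(t)$$

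and $h$ is holomorphic on $\Omega$ and bounded by a fixed constant.

The family of all functions of this form is compact under locally uniform convergence. It does not contain zero, because the linear term is unbounded on $\Omega$. So there is $k_0$ such that

$$\max_{k\le k_0}|G^{(k)}(t)|\ge1/k_0$$

for every member $G$ and every $t\in J$. Otherwise some limit of members would vanish to infinite order at a point of $J$.

On a short interval $J'$, the Taylor polynomial of $G$ of degree $k_0$ therefore has maximum modulus $\gtrsim|J'|^{k_0}$, while the remainder is $O(|J'|^{k_0+1})$. This proves the claim for intervals below a fixed length. Every longer interval contains one of that length. ∎

Fix an even real Schwartz function $\Psi$ whose Fourier transform equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\Psi_R(y)=R\Psi(Ry)$, $\psi_R=\Psi_R-\Psi_{R/2}$ and $\psi=\psi_1$.

**Proposition 11**: For each $\eta>0$ there is $p\ge2$ such that, for $j\geq1$, $R\ge1$ and integrable $g:J\times\mathbb R\to[-1,1]$,

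$$\Big|\int_J\int\psi_R*g_t\,d\mu_{j,t}\,dt\Big|\lesssim\Big[R^{1+\eta}\big(R^{-H/\bar\chi}+e^{-jH}\big)\|g\|_1\Big]^{1/p}+R^{-1}\|g\|_1.$$

**Proof**: Choose $\vartheta>0$ with $\vartheta k_0H/\bar\chi\le\eta/2$. Put $K=\lceil3/\vartheta\rceil$ and $p=K(K+1)$. Divide $J$ into equal intervals of length $h\asymp R^{-\vartheta}$.

Fix one of them, $J'=[t_0,t_0+h]$. Let $P^w$ be the Taylor polynomial at 0, of degree $K$, of $t\mapsto RF_w(t_0+ht)$. Its coefficients are $O(R)$, and its error on $[0,1]$ is $O(R^{-2})$.

Put $\tilde g(t,y)=g(t_0+ht,y/R)$ for $t\in[0,1]$, so that $\|\tilde g\|_1=Rh^{-1}\|g\|_{L^1(J'\times\mathbb R)}$. The function $\psi*\tilde g_t$ has Lipschitz constant $O(\|\tilde g_t\|_1)$. Hence

$$\frac1h\int_{J'}(\psi_R*g_t)(F_w(t))\,dt=\mathcal A\tilde g(P^w)+O(R^{-2}\|\tilde g\|_1). \tag{13}$$

If $P^w$ and $P^{w'}$ lie in the same unit cube, then $|F_w-F_{w'}|\lesssim1/R$ on $J'$. By Proposition 10, either $w=w'$, or the number $i$ of their common final segments satisfies $e^{-i\bar\chi}\lesssim R^{\vartheta k_0-1}$.

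Prescribing the last $i$ segments leaves a fraction $e^{-iH}$ of $B^j$. So the fraction of words $w$ with $P^w$ in any one cube is $O\big(R^{\eta/2}(R^{-H/\bar\chi}+e^{-jH})\big)$. Proposition 9 gives

$$\frac1{|B^j|}\sum_{w\in B^j}|\mathcal A\tilde g(P^w)|^p\lesssim R^\eta\big(R^{-H/\bar\chi}+e^{-jH}\big)\|\tilde g\|_1.$$

The average of $\|\tilde g\|_1$ over the intervals $J'$ is $R\|g\|_1/|J|$. Average (13) over $w$ and $J'$, and apply Hölder's inequality. ∎

### 5.3 Proof of Proposition 6

**Part (a).** Take $\bar\chi=D$ and $\ell=e^{-jD}$. Let $J_j$ be the set of $t$ for which some union of at most $3e^{j(H-\eta)}$ grid intervals $[i\ell,(i+1)\ell]$ meeting $Z$ has $\mu_{j,t}$-measure at least $1/2$. By the Borel–Cantelli lemma, it suffices to show that $\sum_j|J_j|<\infty$.

There are finitely many such unions, so we can select one, $S_t$, measurably for $t\in J_j$. Put

$$g_t(y)=\max\{0,\ 1-\operatorname{dist}(y,S_t)/\ell\}$$

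for $t\in J_j$, and $g_t=0$ otherwise. Then

$$\|g\|_1\lesssim\ell e^{j(H-\eta)}\le e^{-j\eta}.$$

Each $g_t$ is $1/\ell$-Lipschitz. So there is a power of two $\bar R\asymp1/\ell$ with $\|\Psi_{\bar R}*g_t-g_t\|_\infty\le1/4$ for all $t$. Therefore

$$\frac{|J_j|}4\le\int_J\int\Psi_{\bar R}*g_t\,d\mu_{j,t}\,dt.$$

Write $\Psi_{\bar R}=\Psi_1+\sum\psi_R$, summing over the $O(j)$ powers of two with $2\le R\le\bar R$. The term $\Psi_1$ contributes $O(\|g\|_1)$. Since $H\le D$, every such $R$ satisfies

$$R\big(R^{-H/D}+e^{-jH}\big)\lesssim\ell^{-1}e^{-jH}.$$

Proposition 11, with $\eta/(2D)$ in place of $\eta$, bounds each remaining term by $O(e^{-j\eta/(2p)})$. Thus $|J_j|\lesssim je^{-j\eta/(2p)}$, which is summable.

**Part (b).** Choose $D''\in(D',H)$, and let $\|\cdot\|$ be the norm of $L^1(J\times Z)$. For $1\le R\le e^{jD''}$ we have

$$R^{-H/\bar\chi}+e^{-jH}\le2R^{-H/D''}.$$

Apply Proposition 11 with $\eta=(H/D''-1)/2$ and $g_t=\mathbf 1_Z\operatorname{sign}(\psi_R*\mu_{j,t})$. For some $\gamma_1>0$, we obtain

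$$\|\psi_R*\mu_{j,t}\|\lesssim R^{-\gamma_1}\qquad(1\le R\le e^{jD''}). \tag{14}$$

Letting $j\to\infty$ gives the same bound for $\nu_t$ and every $R\geq1$.

So $\Psi_R*\nu_t$ converges along powers of two, with error $O(R^{-\gamma_1})$, to a function $f\in L^1(J\times Z)$. The errors are summable, so for almost every $t$ the convergence also holds in $L^1(Z)$. Since $\nu_t$ is supported in the interior of $Z$, $f_t$ is its density.

Let $R$ be the largest power of two not exceeding $e^{jD''}$, and $R_0$ the largest not exceeding $\min(R,\rho^{-j/3})$. The coupling of $\mu_{j,t}$ and $\nu_t$ gives $\|\Psi_{R_0}*(\mu_{j,t}-\nu_t)\|\lesssim R_0^2\rho^j$. Using (14) between $R_0$ and $R$,

$$\|\Psi_R*\mu_{j,t}-f_t\|\lesssim R_0^{-\gamma_1}+R_0^2\rho^j.$$

The right side is exponentially small in $j$.

Now consider the set of $(t,y)\in J\times Z$ with $\operatorname{dist}(y,\operatorname{supp}\mu_{j,t})>e^{-jD'}$. On this set, for any fixed $n$, the rapid decay of $\Psi$ gives

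$$|\Psi_R*\mu_{j,t}(y)|\lesssim R\,(Re^{-jD'})^{-n}.$$

Since $D''>D'$, this too is exponentially small in $j$ when $n$ is large. So the integral of $f$ over the set is $O(e^{-\gamma j})$ for some $\gamma>0$, as required. ∎
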